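# The Exact Price of Multi-Level Reliability Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that must be reliable at several outage levels still takes only one action. This paper determines how much certified utility can be lost for this reason, in the multi-level risk-averse framework of Farzaneh and Simeone. For every curve of single-level optimal values, we identify the decision problem with the smallest region of attainable certificates. If the outage levels span a ratio $e^L$, the worst-case ratio between separate and shared optimization is $L/(\ln L+\ln\ln L+O(1))$, however many levels there are. For two levels we obtain the ratio in closed form. We also solve the finite-sample calibration problem left open in that framework. One distribution-free procedure certifies all levels at once. At each level it retains the largest fraction of a correct certificate that can be guaranteed under exchangeability, and this fraction does not depend on the number of levels.

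## 1. Introduction

Engineered systems are often specified by a ladder of promises. A radio link may have to deliver a high rate most of the time and a modest rate almost always. In the standard model, an agent sees features $X$, takes an action $a(X)$, and obtains utility $u(a(X),Y)$, where the state $Y$ is hidden. A risk-averse agent also announces a certificate $\nu(X)$, which the utility may miss with probability at most $\alpha$ [2]. Farzaneh and Simeone [1] require one action to support $K$ certificates, at outage levels $\alpha_1>\dots>\alpha_K$.

Their work leaves two questions open. The first is the cost of sharing the action. This cost is examined numerically in [1], and the two general bounds given there can differ by a factor of order $\alpha_1/\alpha_K$. The second, posed in the conclusion of [1], is how to calibrate the whole hierarchy from finitely many samples without distributional assumptions. Other extensions of [2] treat action-conditional coverage [3], counterfactual outcomes [4] and worst-case expected loss [5], in each case for one coverage level.

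Several ideas used below have precedents. Giving each increment of service its own share of a resource is the principle of priority encoding [6]. Grouping scales geometrically is a standard route to logarithmic bounds in simultaneous optimization [7], although here the true price is sublogarithmic. Randomized trivial prediction sets appear in [8]. Our calibration step is nested split conformal prediction [9, 10], applied after an interpolation like that of the ROC convex hull [11]. The contribution there is the efficiency guarantee and its optimality. The constant in that guarantee is familiar from correlation gaps and contention resolution for uniform matroids [12, 13].

Section 2 defines the price of a shared policy, and Section 3 finds the worst-case certificate region. Section 4 evaluates the price, and Section 5 treats calibration. Section 6 works out an example. Proofs are in the appendices.

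## 2. Problem Formulation

Let $(X,Y)\sim P$, and let the utility take values in $[0,u_{\max}]$ with $u_{\max}>0$. As in [1, Theorem 1], the law of $X$ is non-atomic. This can always be arranged by appending an independent random seed to $X$. Fix levels $1>\alpha_1>\dots>\alpha_K>0$, and put $\alpha_{K+1}=0$ and $\delta_k=\alpha_k-\alpha_{k+1}$.

A *policy* consists of a measurable action rule $a(x)$ and certificates $u_{\max}\ge\nu_1(x)\ge\dots\ge\nu_K(x)\ge0$. Its *values* are $\mathbb E[\nu_k(X)]$. It is *feasible* if its *outages* satisfy

$$\Pr[u(a(X),Y)<\nu_k(X)]\le\alpha_k,\qquad k=1,\dots,K. \tag{1}$$

The associated nested prediction sets are $C_k(x)=\{y:u(a(x),y)\ge\nu_k(x)\}$.

For weights $w_k\ge0$ summing to one, let $\mathrm{OPT}(\boldsymbol\alpha)$ be the supremum of $\sum_k w_k\mathbb E[\nu_k(X)]$ over feasible policies. This is the problem RA-DPO$(\boldsymbol\alpha)$ of [1]. The *single-level curve* is $f(s)=\mathrm{OPT}(s)$ for $s\in[0,1]$, extended by $f(s)=u_{\max}$ for $s>1$. Lemma 1 of [1] states that

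$$f(\alpha_K)\le \mathrm{OPT}(\boldsymbol\alpha)\le\sum_k w_kf(\alpha_k). \tag{2}$$

**Definition 1.** The *certificate region* $\mathcal R(\boldsymbol\alpha)$ is the closure of the set of non-negative vectors dominated by the values of a feasible policy. The *price of a shared policy* is

$$\Gamma(\boldsymbol\alpha)=\sup\frac{\sum_k w_kf(\alpha_k)}{\mathrm{OPT}(\boldsymbol\alpha)},$$

where the supremum is over all decision problems and all weights.

Non-atomicity allows policies to be mixed.

**Lemma 1.** *The set of outage and value vectors of policies is convex. The curve $f$ is concave and non-decreasing, with $f(0)\ge0$ and $f(1)=u_{\max}$. In particular, $f(s)/s$ is positive and non-increasing for $s>0$.*

## 3. Worst-Case Certificate Region

In this section, we determine what the single-level curve guarantees about a shared policy. Let $f$ be any function with the properties in Lemma 1. Define $\mathcal K_f(\boldsymbol\alpha)$ as the set of $\mathbf v\ge0$ for which there are shares $p_j\ge0$, with $\sum_jp_j\le1$, such that

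$$v_k\le\sum_{j=k}^K p_j\,f\!\left(\frac{\delta_j}{p_j}\right),\qquad k=1,\dots,K. \tag{3}$$

A term with $p_j=0$ is zero.

The extremal problem is a diversity system, which we call the *blockage problem* $\mathcal B_f$. It has a branch of gain $f(s)$ for each $s\in[0,1]$. The state $Y$ is uniform on $[0,1]$ and independent of $X$, and branch $s$ is blocked when $Y<s$. An action divides unit power among finitely many branches, and the utility is the combined gain

$$u(a,y)=\sum_{s\le y}a_sf(s).$$

**Theorem 1.**

1. *Every decision problem with single-level curve $f$ satisfies $\mathcal K_f(\boldsymbol\alpha)\subseteq\mathcal R(\boldsymbol\alpha)$.*
2. *The problem $\mathcal B_f$ has single-level curve $f$. Its certificate region is contained in that of every problem with this curve.*
3. *For every feasible policy in $\mathcal B_f$, there is $\mathbf v\in\mathcal K_f(\boldsymbol\alpha)$ with $\mathbb E[\nu_k(X)]\le v_k+\alpha_ku_{\max}$ for all $k$. The term $\alpha_ku_{\max}$ can be omitted if the prediction sets are non-empty.*

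With $W_j=w_1+\dots+w_j$, part 1 gives

$$\mathrm{OPT}(\boldsymbol\alpha)\ \ge\ \max_{p_j\ge0,\ \sum_jp_j\le1}\ \sum_{j=1}^K W_j\,p_j\,f\!\left(\frac{\alpha_j-\alpha_{j+1}}{p_j}\right). \tag{4}$$

The choice $p_K=1$ recovers the lower bound in (2). By part 3, no bound in terms of $f$ can improve (4) by more than $u_{\max}\sum_kw_k\alpha_k$. That term only reflects the option, allowed in [1], of announcing a certificate that is certain to fail.

The policy behind (4) uses only single-level solutions. On a share $p_j$ of the inputs it runs the solution for outage $\delta_j/p_j$. It reports the resulting certificate at levels $1,\dots,j$, and reports zero at the stricter levels. The single-level problems to be solved are therefore generally not those at the levels $\alpha_j$.

## 4. Price of a Shared Policy

The price depends on the levels through one integer, up to a constant factor. Let $\kappa(\boldsymbol\alpha)$ be the largest $d$ such that some $d$ of the levels have all consecutive ratios at least $d$. Let $\Gamma^*(L)$ be the supremum of $\Gamma(\boldsymbol\alpha)$ over all $K$ and all levels with $\ln(\alpha_1/\alpha_K)\le L$.

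**Theorem 2.** *For every vector of levels,*

$$\kappa(\boldsymbol\alpha)/5\ \le\ \Gamma(\boldsymbol\alpha)\ \le\ \min\{K,\ \kappa(\boldsymbol\alpha)+1\}. \tag{5}$$

*For all sufficiently large $L$,*

$$\frac{L}{\ln L+\ln\ln L+3}\ \le\ \Gamma^*(L)\ \le\ \frac{L}{\ln L+\ln\ln L-9}. \tag{6}$$

*The upper bounds hold level by level: if $A$ is either upper bound, then $(f(\alpha_k)/A)_{k\le K}\in\mathcal R(\boldsymbol\alpha)$. The lower bound in (6), with $4$ in place of $3$, holds even for power allocation over branches with i.i.d. blockages.*

Thus adding levels within a fixed range has a bounded total cost, whereas widening the range makes the price diverge. The lower bounds use utilities that are linear on a simplex of actions, so convexity of the design problem does not remove the price. With two levels, the price is explicit.

**Proposition 1.** *For $K=2$,*

$$\Gamma(\alpha_1,\alpha_2)=1+\frac{(\alpha_1-\alpha_2)(1-\alpha_1)}{\left(\sqrt{\alpha_2(1-\alpha_1)}+\sqrt{\alpha_1(1-\alpha_2)}\right)^2}. \tag{7}$$

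As the levels tend to zero with a fixed ratio, (7) tends to $2/(1+\sqrt{\alpha_2/\alpha_1})$.

## 5. Distribution-Free Calibration

Suppose now that $P$ is unknown. We are given $n$ calibration pairs $(X_i,Y_i)$ and a reference policy $(a,\nu_1,\dots,\nu_K)$, fixed independently of the calibration and test pairs. The policy comes with nominal values $u_{\max}\ge v_1\ge\dots\ge v_K\ge0$. It may, for example, solve RA-DPO$(\boldsymbol\alpha)$ under a learned model. Put $\nu_{K+1}=0$ and $v_{K+1}=0$. The procedure has three steps.

*Interpolation.* Let $\bar v$ be the least concave majorant on $[0,\alpha_1]$ of the points $(\alpha_k,v_k)$, $k\le K+1$. Keep the levels whose points lie on its graph. Attach an independent $\xi\sim\mathrm{Unif}(0,1)$ to every input. For consecutive kept levels $\alpha_j<\alpha_k$ and $t=(1-\lambda)\alpha_j+\lambda\alpha_k$ with $0<\lambda\le1$, set

$$\nu^t(x,\xi)=\begin{cases}\nu_k(x),&\xi<\lambda,\\ \nu_j(x),&\xi\ge\lambda.\end{cases}$$

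Set $\nu^0=0$. For $t>\alpha_1$, set $\nu^t=\nu_1$ and $\bar v(t)=v_1$.

*Scoring.* Compute $S_i=\max\{t\in[0,1]:u(a(X_i),Y_i)\ge\nu^t(X_i,\xi_i)\}$. Denote the ordered scores by $S_{(1)}\le\dots\le S_{(n)}$, with $S_{(0)}=0$ and $S_{(n+1)}=1$.

*Certification.* Draw one $\zeta\sim\mathrm{Unif}[0,1)$, and put $R_k=\lfloor(n+1)\alpha_k+\zeta\rfloor$ and $T_k=S_{(R_k)}$. At the test input, take the action $a(X)$ and announce $\hat\nu_k=\nu^{T_k}(X,\xi)$.

The efficiency of this procedure is governed by

$$c_n(\alpha)=\frac{\mathbb E[\min\{B,(n+1)\alpha\}]}{(n+1)\alpha}\ \ge\ 1-\frac12\sqrt{\frac{1-\alpha}{(n+1)\alpha}},\qquad B\sim\mathrm{Bin}(n+1,\alpha). \tag{8}$$

**Theorem 3.**

1. *The certificates $\hat\nu_k$ are ordered. They satisfy (1) whenever the calibration pairs and the test pair are exchangeable, with the probability taken over all data and randomization.*
2. *Suppose the pairs are i.i.d. Suppose also that, for some $h\ge0$, the reference policy has outages at most $(\sqrt{\alpha_k}+h)^2$ and values at least $v_k-hu_{\max}$. Then, for all $k$,*
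$$\mathbb E[\hat\nu_k]\ge\left(c_n(\alpha_k)-\frac{2h}{\sqrt{\alpha_k}}\right)v_k-hu_{\max}. \tag{9}$$
3. *The factor $c_n$ is optimal for every $n$ and $\alpha$. There is a problem with $\mathrm{OPT}(\alpha)=1$ in which any procedure with outage at most $\alpha$ under all exchangeable laws has $\mathbb E[\hat\nu]\le c_n(\alpha)$ on i.i.d. data from that problem.*

For a correct reference policy, $h=0$. Each level of the hierarchy then has the best efficiency guarantee that it could have if it were calibrated alone. Part 3 concerns validity under exchangeability. Procedures that are valid only for i.i.d. data form a larger class [14].

The reference policy can itself be learned without a model. Let $\mathcal C$ be a library of $N$ pairs $(a,\nu)$ that contains $(a,0)$ whenever it contains $(a,\nu)$. Consider random mixtures of policies whose $K$ pairs $(a,\nu_k)$ all lie in $\mathcal C$. Let $\mathrm{OPT}_{\mathcal C}(\boldsymbol\alpha)$ be the best weighted value of a feasible mixture.

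**Corollary 1.** *Let all data be i.i.d. Take as reference the best feasible mixture under the empirical law of $n'$ training pairs, with its empirical values as nominal values. The calibrated policy satisfies (1). Moreover, with probability at least $1-\varepsilon$ over the training pairs,*

$$\sum_kw_k\mathbb E[\hat\nu_k]\ge\mathrm{OPT}_{\mathcal C}(\boldsymbol\alpha)-u_{\max}\left(\frac1{2\sqrt{n+1}}+6\sqrt{\frac{\ln(4N/\varepsilon)}{n'}}\right)\sum_k\frac{w_k}{\sqrt{\alpha_k}}.$$

The last sum is at most $\alpha_K^{-1/2}$, so the sample requirement does not grow with $K$.

## 6. Numerical Example

Take $\alpha_1=0.2$ and $\alpha_2=0.02$, the levels in Fig. 1 of [1]. Formula (7) gives $\Gamma=13/9$. An extremal system has a branch of gain $1$ that is blocked when $Y<0.2$, and a branch of gain $0.3$ that is blocked when $Y<0.02$. Separate designs certify $1$ and $0.3$. A shared policy that uses the first branch on $6/13$ of the inputs certifies $9/13$ of each, and no policy improves on both. For the weights $(7/27,20/27)$ the optimum is $1/3$, while (2) only places it in $[0.3,\,13/27]$.

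Any collection of levels between $10^{-9}$ and $10^{-1}$ has $\kappa\le9$, and hence a price of at most $10$. With $n=999$ calibration pairs and a correct reference policy, the guaranteed fractions in (9) are about $0.975$ at level $0.2$ and $0.912$ at level $0.02$.

## 7. Conclusion

We have identified the worst decision problem for each single-level curve, and used it to determine the price of serving many outage levels with one action. We have also shown that a hierarchy can be calibrated with the same optimal guarantee as a single level. All certificates here are marginal, as in [1, 2], and the policy behind (4) uses this freedom by reporting zero on some inputs. The price under action-conditional guarantees [3] remains open.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Take two policies. Restricting their outage probabilities and expected certificates to $\{X\in E\}$ defines $4K$ finite non-atomic measures in $E$. Lyapunov's theorem [15] states that such a vector measure has convex range. Hence, for any $p\in[0,1]$, some set $E$ carries a fraction $p$ of each measure. Using the first policy on $E$ and the second elsewhere gives the convex combination. The case $K=1$ shows that $f$ is concave. Monotonicity is immediate, and the constant certificates $0$ and $u_{\max}$ give the claims at the endpoints.

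**Part 1.** For each $j$ with $p_j>0$, take an $\epsilon$-optimal single-level pair $(a,\nu)$ at outage $\min\{\delta_j/p_j,1\}$. Form a policy with $\nu_k=\nu$ for $k\le j$ and $\nu_k=0$ for $k>j$. Mix these policies in proportions $p_j$, with zero certificates on any remaining share. At level $k$ the outage is at most $\sum_{j\ge k}\delta_j=\alpha_k$. The value is at least the right side of (3) minus $\epsilon$.

**Part 2.** Consider a policy in $\mathcal B_f$, and let $q_k(x)$ be its outage conditional on $X=x$. The utility is non-decreasing and right-continuous in $y$. So either $C_k(x)$ is empty and $q_k(x)=1$, or $C_k(x)=[q_k(x),1]$ and

$$\nu_k(x)\le\sum_{s\le q_k(x)}a_s(x)f(s). \tag{10}$$

In both cases $\nu_k(x)\le f(q_k(x))$. By Jensen's inequality, the single-level curve is at most $f$. Putting all power on branch $s$ attains $f(s)$.

Now let the policy be feasible. Draw $X$, and then a branch $\sigma$ with probabilities $a_s(X)$. Define

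$$(o_k,z_k)=\begin{cases}(1,u_{\max}),&C_k(X)=\emptyset,\\(\sigma,f(\sigma)),&C_k(X)\ne\emptyset\text{ and }\sigma\le q_k(X),\\(0,0),&\text{otherwise}.\end{cases}$$

Since $o_k\le q_k(X)$, we have $\mathbb E[o_k]\le\alpha_k$. By (10), $\mathbb E[z_k]\ge\mathbb E[\nu_k(X)]$. As $k$ increases, the three cases occur in the order listed.

Take any other problem with curve $f$, and fix a realization of $(X,\sigma)$. Choose an $\epsilon$-optimal pair $(a',\nu')$ for that problem at outage $\sigma$. Use the certificates $u_{\max}$, $\nu'$ and $0$ in the three cases. This is a policy with outages at most $o_k$ and values at least $z_k-\epsilon$.

The vectors $(\mathbf o,\mathbf z)$ for which such a policy exists form a convex set, by Lemma 1. A convex subset of $\mathbb R^{2K}$ contains the mean of every bounded random vector taking values in it. Hence the other problem has a feasible policy with values at least $\mathbb E[\nu_k(X)]-\epsilon$.

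**Part 3.** The first case above has probability at most $\alpha_k$. It contributes at most $\alpha_ku_{\max}$ to $\mathbb E[z_k]$, and nothing if the sets are non-empty. The second case is an event $E_k$ with $\mathbb E[\sigma\mathbf 1_{E_k}]\le\alpha_k$.

Let $Q$ be the quantile function of $\sigma$. Let $t_k$ be the largest $t\in[0,1]$ with $\int_0^tQ\le\alpha_k$, and put $t_{K+1}=0$. Since $f(s)/s$ is non-increasing, the greedy solution of the fractional knapsack problem gives

$$\mathbb E[f(\sigma)\mathbf 1_{E_k}]\le\int_0^{t_k}f(Q(t))\,dt.$$

Set $p_j=t_j-t_{j+1}$. If $p_j>0$, then $t_{j+1}<1$, so $\int_0^{t_{j+1}}Q=\alpha_{j+1}$ and $\int_{t_{j+1}}^{t_j}Q\le\delta_j$. Jensen's inequality gives $\int_{t_{j+1}}^{t_j}f(Q)\le p_jf(\delta_j/p_j)$. Summing over $j\ge k$ yields (3). ∎

## Appendix B. Proof of Theorem 2

**A sufficient condition.** Write $f_k=f(\alpha_k)$ for $k\le K$, and put $f_{K+1}=0$. For $A\ge1$, define

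$$J(A)=\sum_{k=1}^K\frac{f_k-f_{k+1}}{f(A\alpha_k)},\qquad p_k=\frac{f_k-f_{k+1}}{Af(A\alpha_k)}.$$

Concavity gives $(f_k-f_{k+1})/\delta_k\le f_k/\alpha_k$. Therefore $\delta_k/p_k\ge A\alpha_k$ when $p_k>0$, and so $p_kf(\delta_k/p_k)\ge(f_k-f_{k+1})/A$. The shares sum to $J(A)/A$. By Theorem 1,

$$J(A)\le A\quad\Longrightarrow\quad(f_k/A)_{k\le K}\in\mathcal R(\boldsymbol\alpha). \tag{11}$$

**Upper bound in (5).** Each term of $J(A)$ is at most one, so (11) applies with $A=K$.

Next take $A=\kappa+1$. Cover the levels by windows $[s,As)$, each starting at the smallest level not yet covered. The starting levels have consecutive ratios at least $\kappa+1$, so there are at most $\kappa$ windows. Within a window $[s,As)$, the numerators of $J(A)$ sum to at most $f(As)$, and every denominator is at least $f(As)$. Thus $J(A)\le\kappa$.

**Upper bound in (6).** Write $A=e^\Lambda$ with $\Lambda$ large, and put $\ell=\Lambda+\ln\Lambda$. Replacing $f$ by $\min\{f,f_1\}$ can only increase $J(A)$, so we make this replacement. For $t\ge0$, let

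$$F(t)=\ln f(\alpha_Ke^t),\qquad D(t)=F(t+\Lambda)-F(t).$$

The function $F$ is non-decreasing, $1$-Lipschitz, and constant on $[L,\infty)$. Thus $0\le D\le\Lambda$. Bounding the term $k=K$ by one and the other terms by integrals gives

$$J(A)\le1+I,\qquad I=\int_0^Le^{-D}\,dF.$$

Fix $t$ and set $\varphi(y)=e^{F(t+\Lambda)-F(t+y)}$. The Lipschitz property gives $\varphi(y)\ge e^{D-y}$.

A supporting line of $f$ at $s=\alpha_Ke^{t+\Lambda}$ gives $f(zs)\le f(s)(1+\eta(z-1))$ for all $z>0$, for some $\eta\in[0,1]$. Using $1/(1+x)\ge1-x$, we obtain a second bound,

$$\varphi(y)\ge1+\eta-\eta e^{y-\Lambda}.$$

Let $y_0=\min\{\ln\Lambda,\ln(1/\eta)\}$. Then $\eta e^{y_0}\le1$ and $y_0+\eta\Lambda\ge\ln\Lambda$. Apply the first bound on $[0,D]$ and the second on $[D,\Lambda+y_0]$ to get

$$\int_0^\ell\varphi(y)\,dy\ \ge\ e^D-1+(1+\eta)(\Lambda+y_0-D)-1\ \ge\ e^D+\ell-2(1+D). \tag{12}$$

We integrate (12) against $e^{-D(t)}dF(t)$ over $[0,L]$. Put $G(s)=F(s)-F(\max\{s-\ell,0\})$. By Fubini's theorem, the left side becomes

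$$\int_0^L\!\int_t^{t+\ell}e^{F(t)-F(s)}\,ds\,dF(t)=\int_0^{L+\ell}\bigl(1-e^{-G(s)}\bigr)ds.$$

On the right side, the term $e^D$ contributes $F(L)-F(0)=\ell^{-1}\int_0^{L+\ell}G$, and the term $\ell$ contributes $\ell I$.

For the last term, consider an interval of length at most $\Lambda$ with right endpoint $b$. On it $D(t)\ge F(b)-F(t)$. Since $(1+x)e^{-x}$ is decreasing for $x\ge0$, the integral of $(1+D)e^{-D}dF$ over this interval is at most $\int_0^\infty(1+x)e^{-x}dx=2$. Altogether,

$$\ell I\le\int_0^{L+\ell}\left(1-e^{-G}-\frac G\ell\right)ds+4\left\lceil\frac L\Lambda\right\rceil.$$

For every $G\ge0$ we have $e^{-G}+G/\ell\ge(\ln\ell)/\ell$. Using $1-x\le1/(1+x)$ and $\ell\le2\Lambda$, we conclude that

$$J(A)\le6+\frac L\ell\left(1-\frac{\ln\ell}{\ell}+\frac4\Lambda\right)\le6+\frac{L}{\Lambda+2\ln\Lambda-8}.$$

Choose $A=L/(\ln L+\ln\ln L-9)$. Then $\Lambda+2\ln\Lambda=\ln L+\ln\ln L+o(1)$. So $J(A)\le A$ for large $L$, uniformly in $f$, and (11) applies.

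**Lower bounds.** Let $\beta_1>\dots>\beta_d$ be levels with consecutive ratios at least $R$, and let $1<M\le R$. Consider $d$ branches with gains $g_i=M^{1-i}$ and $u_{\max}=1$. The utility is the sum of $a_ig_i$ over the unblocked branches. The blockages are independent of $X$, and for each $i$ the first $i$ branches are all blocked with probability $\beta_i$.

If a certificate has conditional outage $q<\beta_i$, then it is met at some state where the first $i$ branches are blocked. Hence

$$\nu\le\sum_{i:\ \beta_i\le q}a_ig_i\quad\text{if }q<1,\qquad \nu\le1\quad\text{if }q=1. \tag{13}$$

Put $g_0=\beta_0=1$. The ratios $g_i/\beta_i$ are non-decreasing in $i$. For each $j$, (13) therefore implies

$$\nu\le\sum_{i\ge j}a_ig_i+q\,\frac{g_{j-1}}{\beta_{j-1}}.$$

Apply this to the certificate at level $\beta_j$ of a feasible policy, whose value we denote by $v_j$. Taking expectations, dividing by $g_j$ and summing gives

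$$\sum_{j=1}^d\frac{v_j}{g_j}\le Z,\qquad Z=\frac M{M-1}+\beta_1+\frac{(d-1)M}R.$$

Suppose branch $i$ is blocked exactly when $Y<\beta_i$, with $Y$ uniform. Then $\mathrm{OPT}(\beta_j)\ge g_j$. Weights proportional to $1/g_j$, and zero on any other levels, give $\Gamma\ge d/Z$.

For (5), the case $\kappa=1$ is trivial. Otherwise take $d=R=\kappa$ and $M=2$, so that $Z<5$.

For (6), take $M=\ln L$, $R=L\ln L$, $d=\lfloor L/\ln R\rfloor$ and $\beta_j=R^{-j}$. Then $Z\le1+1/(\ln L-1)+1/\ln R$, and so

$$\frac dZ\ge\frac{L}{\ln L+\ln\ln L+2+o(1)}.$$

Finally, let the branches be blocked independently with probability $1/R$. The bound $Z$ is unchanged. Allocating power in proportion to $1/g_i$ on the first $j$ branches gives $\mathrm{OPT}(\beta_j)\ge(1-1/M)g_j$. This adds $1+o(1)$ to the last denominator. ∎

## Appendix C. Proof of Proposition 1

Let $r=\alpha_2/\alpha_1$, $b=(1-\alpha_1)/(1-\alpha_2)$ and $\theta=f(\alpha_2)/f(\alpha_1)\in[r,1]$. Measure the loss at level $k$ as a fraction of $f(\alpha_k)$. Up to an arbitrarily small error, the following two policies are available.

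- Use the solution for $\alpha_1$. At level 2, keep its certificate on a share $r$ of the inputs and report zero elsewhere. The losses are $(0,\,1-r/\theta)$.
- Use the solution for $\alpha_2$. At level 1, raise its certificate to $u_{\max}$ on a share $1-b$ of the inputs. The losses are at most $(b(1-\theta),\,0)$.

There is no loss if $\theta\in\{r,1\}$. Otherwise put $A_1=1/(b(1-\theta))$, $A_2=\theta/(\theta-r)$ and $H=A_1+A_2$. Mixing the two policies in proportions $A_2/H$ and $A_1/H$ makes both losses at most $1/H$. The ratio in Definition 1 is then at most $H/(H-1)$. By the Cauchy–Schwarz inequality,

$$H-1=\frac r{\theta-r}+\frac{1/b}{1-\theta}\ge\frac{(\sqrt r+b^{-1/2})^2}{1-r},$$

with equality at some $\theta\in(r,1)$. This gives the upper bound in (7).

For the lower bound, fix this $\theta$. Take $u_{\max}=1$ and two branches with gains $1$ and $\theta$, blocked when $Y<\alpha_1$ and $Y<\alpha_2$, respectively. Put $\lambda=(1-\theta)/(1-\alpha_2)\le1$, so that $\theta-\lambda\alpha_2=1-\lambda$. Checking (13) in the cases $q<\alpha_2$, $\alpha_2\le q<\alpha_1$, $\alpha_1\le q<1$ and $q=1$ gives

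$$\nu\le\lambda q+a_1(1-\lambda\alpha_1)+a_2(1-\lambda),\qquad \nu\le q/\alpha_1+a_2(\theta-r).$$

Apply the first inequality at level 1 and the second at level 2. With $p=\mathbb E[a_1(X)]$, the values satisfy $v_1\le1-(1-p)/A_1$ and $v_2/\theta\le1-p/A_2$. Hence $A_1v_1+A_2v_2/\theta\le H-1$. Weights proportional to $(A_1,A_2/\theta)$ give a ratio of at least $H/(H-1)$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

With $m=(n+1)\alpha$, we have $1-c_n(\alpha)=\mathbb E|B-m|/(2m)$. The inequality in (8) follows from $\mathrm{Var}(B)=m(1-\alpha)$.

**Part 1.** The map $t\mapsto\nu^t$ is non-decreasing and left-continuous. So the scores are well defined, and the test utility is below $\nu^t$ exactly when the test score $S$ is below $t$. The ranks $R_k$ are ordered, and hence so are the certificates.

The event $S<S_{(j)}$ implies that at most $j$ of the $n+1$ scores are less than or equal to $S$. At most $j$ indices can have this property. By exchangeability, $\Pr[S<S_{(j)}]\le j/(n+1)$ for $0\le j\le n+1$. Since $\mathbb E[R_k]=(n+1)\alpha_k$, we obtain (1).

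**Part 2.** The outage and value of $\nu^t$ are linear in $t$ between kept levels, and $(\sqrt t+h)^2$ is concave and increasing. Therefore

$$\Pr[S<t]\le(\sqrt t+h)^2,\qquad \mathbb E[\nu^t]\ge\bar v(t)-hu_{\max}\ge\frac{v_k}{\alpha_k}\min\{t,\alpha_k\}-hu_{\max}.$$

By the first bound, the scores can be coupled with i.i.d. uniform variables $V_i$ so that $S_i\ge(\sqrt{V_i}-h)_+^2$. With $V_{(0)}=0$ and $V_{(n+1)}=1$, this implies

$$\min\{T_k,\alpha_k\}\ge\min\{V_{(R_k)},\alpha_k\}-2h\sqrt{\alpha_k}.$$

For $0\le j\le n+1$,

$$\mathbb E[\min\{V_{(j)},\alpha\}]=\int_0^\alpha\Pr[\mathrm{Bin}(n,t)<j]\,dt=\frac{\mathbb E[\min\{B,j\}]}{n+1}.$$

The last equality holds because both sides vanish at $\alpha=0$ and have the same derivative. Since $B$ is an integer, $\min\{B,\cdot\}$ is linear between consecutive integers. Averaging over $R_k$ thus gives $\mathbb E[\min\{V_{(R_k)},\alpha_k\}]=\alpha_kc_n(\alpha_k)$. As $T_k$ is independent of the test input, (9) follows.

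**Part 3.** Take a single action, $u=Y\in\{0,1\}$ and $u_{\max}=1$. Let $Y$ be independent of $X$ with $\Pr[Y=0]=\alpha$, so that $\mathrm{OPT}(\alpha)=1$.

Let $B$ count the zeros among the $n+1$ states. Conditional on $B$, the pairs remain exchangeable, so a valid procedure has conditional outage at most $\alpha$. An outage requires $Y=0$, so the conditional outage is also at most $B/(n+1)$. Since $\hat\nu$ is independent of the test state,

$$\alpha\,\mathbb E[\hat\nu]\le\Pr[\hat\nu>0,\ Y=0]\le\mathbb E\left[\min\left\{\alpha,\frac B{n+1}\right\}\right]=\alpha\,c_n(\alpha).$$

**Corollary 1.** Validity follows from part 1, with the seed of the mixture included in $X$. Let $h=\sqrt{\ln(4N/\varepsilon)/n'}$. We use Hoeffding's inequality for the values. For the outages we use the Chernoff bound, together with $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$ for Bernoulli laws. With probability at least $1-\varepsilon$, every pair in $\mathcal C$ then has two properties:

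- Its true and empirical values differ by at most $hu_{\max}$.
- The square roots of its true and empirical outages differ by at most $h$.

Both properties pass to mixtures, the second by concavity of $(\sqrt t+h)^2$.

The optimal mixture under $P$ thus has empirical outages at most $(\sqrt{\alpha_k}+h)^2$. Using one common uniform variable, keep its level-$k$ certificate with probability $(1+h/\sqrt{\alpha_k})^{-2}\ge1-2h/\sqrt{\alpha_k}$, and report zero otherwise. These probabilities decrease with $k$, so the certificates remain ordered, and the resulting mixture is empirically feasible. The nominal values of the reference policy therefore satisfy

$$\sum_kw_kv_k\ge\mathrm{OPT}_{\mathcal C}(\boldsymbol\alpha)-u_{\max}\sum_kw_k\left(h+\frac{2h}{\sqrt{\alpha_k}}\right).$$

The reference policy also meets the hypothesis of part 2. Combining the last display with (8) and (9), and using $h\le h/\sqrt{\alpha_k}$, proves the claim. ∎
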